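# EXACT PARAMETER RANGES FOR CONVERGENCE OF A FRACTIONAL MODEL TRUST REGION METHOD FOR NONLINEAR EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zeng and Ni proposed a trust region method for nonlinear equations based on a fractional model, and stated global and quadratic convergence theorems for all values of its parameters. We show that neither theorem holds in that generality. For exactly solved subproblems, with the bound on the level vector enforced at each new radius, we give a necessary and sufficient parameter condition for each conclusion. Outside these ranges the method can converge to a nonstationary point, or converge arbitrarily slowly to a regular root, on smooth planar systems with nearly orthogonal Jacobians. Failure also occurs on Rosenbrock's system. Take the parameters of the original experiments and raise the acceptance threshold to $1/4$. Then, for every sufficiently small initial radius, the iterates converge to a nonstationary point from a nonempty open set of starting points. This failure persists under small $C^2$ perturbations of the system.

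**Key words:** *nonlinear equations, fractional model, trust region, nonconvergence, Rosenbrock function*

**Mathematics Subject Classification:** *65H10, 65K05*

## 1 Introduction

Let $F=(f_1,\ldots,f_n)^T:R^n\to R^n$ have Jacobian matrix $J$. This paper concerns the system

$$F(x)=0, \tag{1.1}$$

with merit function $f=\frac12\|F\|^2$ and gradient $g=J^TF$. A root is *regular* if $J$ is nonsingular there. We write $F_k,J_k,g_k$ for the values at an iterate $x_k$.

The trust region Newton method minimizes $\|F_k+J_kd\|$ over a ball. Following the conic models of unconstrained optimization [5, 6], Zeng and Ni [13] replace the linear model by

$$M_k(d)=F_k+\frac{J_kd}{1-a_k^Td}. \tag{1.2}$$

The level vector $a_k$ comes from an interpolation condition. A safeguard keeps its norm times the radius at most

$$\beta=1-\epsilon_0,\qquad 0<\epsilon_0<1 .$$

The radius is controlled by thresholds $0<\eta_1<\eta_2<1$ and factors $0<\gamma_1<1<\gamma_2$. For all such parameters, Theorem 3.5 of [13] asserts that $\liminf\|g_k\|=0$. Theorem 3.9 of [13] asserts quadratic convergence under an additional hypothesis on $a_k$.

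Our objective is to find exactly how far these conclusions hold. The answer is given by two conditions:

$$\eta_1<\epsilon_0,\quad\text{or both}\quad \gamma_1\gamma_2\ge1\ \text{ and }\ \eta_2<1-\gamma_1\beta; \tag{G}$$

$$\eta_1\le\epsilon_0,\quad\text{or both}\quad \gamma_1\gamma_2\ge1\ \text{ and }\ \eta_2\le1-\gamma_1\beta. \tag{L}$$

For the method as stated in Section 2, we prove the following.

1. Global convergence holds for all $C^2$ systems with bounded level sets if and only if (G) holds.
2. On $C^2$ systems, convergence to a regular root is always quadratic if and only if (L) holds. When (L) fails, no rate at all can be guaranteed.
3. If $\gamma_1\gamma_2\le1$ and (L) fails, then for small initial radii the method fails from an open set of starting points on a quadratic system with constant nonzero Jacobian determinant. If also $\epsilon_0\ge5/36$, one can take Rosenbrock's system, which is Function 4 in [13].

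The positive results hold for arbitrary safeguarded level vectors, while the counterexamples use the update of [13]. That update is therefore as bad, in its range of safe parameters, as any safeguarded choice. The gap in the proof of global convergence in [13] lies in its Lemma 3.2. The constant in that $O(\|d_k\|^2)$ estimate depends on $\|a_k\|$, which can be of the order of the reciprocal of the radius.

Convergence to nonstationary points is known for line search Newton methods near singular Jacobians; see Powell [9] and Byrd, Marazzi and Nocedal [1]. Yuan [12] constructed nonstationary accumulation points for trust region methods that accept any decrease. In our examples the Jacobian is nonsingular everywhere, the acceptance threshold is positive, and the whole sequence converges.

Convergence theories for unbounded model Hessians [7, 10] restrict their growth, and the safeguard does not imply those restrictions. See [11] for a recent study of radius updates. The first alternative in (G) is the analogue of Carter's condition on relative gradient errors [2]. The substitution in Lemma 2.1 is standard for conic models [5, 6, 8], and the passage from a radius bound to global convergence follows [4]. Interpolation along a prescribed orbit is also a familiar device [3]; here it must reproduce the update of $a_k$ as well.

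Section 2 states the method and a property of its subproblem. Section 3 proves the two characterizations. Section 4 treats Rosenbrock's system.

## 2 The Fractional Model Method and its Property

We distinguish the first trial radius $D_k$ of iteration $k$ from the accepted radius $\Delta_k$. The safeguard is

$$\|a_k\|D_k\le\beta. \tag{2.1}$$

**Algorithm 2.1** ([13]).

*Step 0.* Choose $x_0$ and $D_0>0$. Put $a_0=0$ and $k=0$.

*Step 1.* Stop if $g_k=0$. Otherwise put $\Delta=D_k$.

*Step 2.* Let $d$ minimize $\|M_k(d)\|$ subject to $\|d\|\le\Delta$.

*Step 3.* Let $\theta=Ared/Pred$, where

$$Ared=f(x_k)-f(x_k+d),\qquad Pred=f(x_k)-\tfrac12\|M_k(d)\|^2 .$$

If $\theta<\eta_1$, replace $\Delta$ by $\gamma_1\Delta$ and return to Step 2.

*Step 4.* Put $\Delta_k=\Delta$, $d_k=d$ and $x_{k+1}=x_k+d_k$. Put $D_{k+1}=\gamma_2\Delta_k$ if $\theta\ge\eta_2$, and $D_{k+1}=\Delta_k$ otherwise.

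*Step 5.* Compute

$$\hat a_{k+1}=\frac{\zeta_k-\xi_k}{\xi_k\|d_k\|^2}\,d_k,\qquad \xi_k=d_k^T(F_{k+1}-F_k),\qquad \zeta_k=d_k^TJ_{k+1}d_k. \tag{2.2}$$

Let $a_{k+1}$ be $\hat a_{k+1}$, scaled down to length $\beta/D_{k+1}$ if it is longer. Increase $k$ by one and return to Step 1.

**Remark.** The scaling factor is printed in [13] with the old radius. After an enlargement, this does not restore (2.1), on which the analysis there relies, so we use the new radius. The two versions differ only when scaling is needed immediately after an enlargement. This never happens in Theorem 3.3(ii), Theorem 3.4(ii) or Corollary 4.3, so those counterexamples apply to both versions.

We have set the stopping tolerance to zero. If $\xi_k=0$, any vector satisfying (2.1) may be used; this case does not arise in those counterexamples either.

Each pass through Steps 2 and 3 is called a *trial*. Trial $j=0,1,\ldots$ has radius $\gamma_1^jD_k$. For fixed $k$, we have $\theta\to1$ as $\Delta\to0$, so each iteration has finitely many trials. For $\|d\|\le\Delta$, put

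$$t=1-a_k^Td,\qquad w=d/t,\qquad E=f(x_k+d)-\tfrac12\|F_k+J_kd\|^2 .$$

**Lemma 2.1.** *Let $g_k\ne0$ and $\|a_k\|\Delta\le b<1$. A solution $d$ of the subproblem satisfies $\|J_kw\|\le\|F_k\|$ and*

$$Pred\ge\tfrac12\|g_k\|\min\{\Delta/2,\ \|g_k\|/\|J_k\|^2\}, \tag{2.3}$$

$$Ared-(1-b)Pred\ge\tfrac12b(1-b)\|J_kw\|^2-E. \tag{2.4}$$

*A feasible $d\ne0$ is a solution if and only if there is $\mu\ge0$ such that*

$$J_k^T(F_k+J_kw)=-\mu\left(\frac d{\|d\|}-\Delta a_k\right),\qquad \mu(\Delta-\|d\|)=0. \tag{2.5}$$

*The solution is unique if $J_k$ is nonsingular.*

*Proof.* The map $d\mapsto w$ has inverse $d=w/(1+a_k^Tw)$. It takes the trust region onto the compact convex set

$$W=\{w:\|w\|\le\Delta(1+a_k^Tw)\},$$

which contains the ball of radius $\Delta/2$ about the origin. The subproblem becomes the minimization of $\frac12\|F_k+J_kw\|^2$ over $W$. This gives the optimality condition (2.5) and the uniqueness statement. Minimizing along $-g_k$ within that ball gives (2.3).

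Let $A=-g_k^Tw$ and $B=\|J_kw\|^2$. Optimality of $w$ on the segment $[0,w]$ gives $B\le A$, and hence $\|J_kw\|\le\|F_k\|$. Moreover,

$$Pred=A-B/2,\qquad Ared=tA-t^2B/2-E .$$

Since $|1-t|\le b$,

$$Ared-(1-b)Pred+E=(t-1+b)A-\tfrac12(t^2-1+b)B\ge\tfrac12\big(b-(1-t)^2\big)B .$$

This proves (2.4). □

## 3 Convergence Analysis

We use the assumption of [13].

**Assumption 3.1.** $F$ is $C^2$, and $\Omega=\{x:f(x)\le f(x_0)\}$ is bounded.

**Lemma 3.1.** *Let Assumption 3.1 and (G) hold, and let the $a_k$ be any vectors satisfying (2.1). Then there is $c>0$ such that, for all $k$,*

$$\Delta_k\ge\gamma_1\min\{D_k,c\|g_k\|\},\qquad D_{k+1}\ge\min\{D_k,\gamma_1c\|g_k\|\}. \tag{3.1}$$

*Proof.* The iterates lie in the compact set $\Omega$, so $|E|\le C\Delta^2$ whenever $\Delta\le1$. If $c$ is small and $\Delta\le c\|g_k\|$, then $\Delta\le1$, and (2.3) gives $Pred\ge\|g_k\|\Delta/4$. Call such a trial *small*. By (2.4), if trial $j$ is small, then

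$$\theta\ge1-\gamma_1^j\beta-4Cc .$$

If $\eta_1<\epsilon_0$, choose $c$ so that every small trial is accepted. Then (3.1) follows.

Under the second alternative in (G), choose $c$ so that every small trial with $j\ge1$ has $\theta\ge\eta_2$. If trial 0 is not small, then $\Delta_k>\gamma_1c\|g_k\|$. If it is small, then either it is accepted, or $\Delta_k=\gamma_1D_k$ and $D_{k+1}=\gamma_1\gamma_2D_k\ge D_k$. Each case gives (3.1). □

We next show that the update (2.2) can produce prescribed level vectors. Let $\psi\in C^\infty(R)$ satisfy $\psi'>0$. A *scalar run* is a finite or infinite sequence of iterations of Steps 1–4 for $\psi(s)=0$, with bounded iterates $s_k$ and prescribed levels $\alpha_k$, where $\alpha_0=0$ and $0\le\alpha_kD_k\le\beta$. We call the run *strict* if every trial satisfies

$$\psi(s_k)+\psi'(s_k)\frac{\Delta}{1-\alpha_k\Delta}<0,\qquad \theta\notin\{\eta_1,\eta_2\}. \tag{3.2}$$

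Every trial step then equals $+\Delta$.

**Lemma 3.2.** *For every strict scalar run there are compactly supported functions $\phi,\chi\in C^\infty(R)$, of arbitrarily small $C^2$ norm, with the following property. Algorithm 2.1, applied to*

$$F(s,y)=\big(y+\phi(s),\ \psi(s)+\chi(s)\sin y\big)^T \tag{3.3}$$

*from $(s_0,0)^T$ with radius $D_0$, reproduces the radii of the run, and $x_k=(s_k,0)^T$, $a_k=\alpha_ke_1$. No scaling is needed to obtain these level vectors. If the run is infinite, then $\phi$ and $\chi$ vanish at $\lim s_k$.*

*Proof.* Choose disjoint closed intervals centered at the points $s_k$. Let $\omega_k$ be a smooth function supported in the $k$th interval and equal to one near $s_k$. Put $w_k=\Delta_k/(1-\alpha_k\Delta_k)$. For a strictly decreasing positive sequence $\{\tau_k\}$, define

$$\pi_0=0,\qquad \pi_k=(1+\alpha_k\Delta_{k-1})\frac{\tau_k-\tau_{k-1}}{\Delta_{k-1}},\qquad \chi_k=-\frac{\tau_k+\pi_kw_k}{\psi(s_k)+\psi'(s_k)w_k},$$

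$$\phi(s)=\sum_k\big(\tau_k+\pi_k(s-s_k)\big)\omega_k(s),\qquad \chi(s)=\sum_k\chi_k\omega_k(s).$$

The $k$th terms have $C^{k+2}$ norm at most $C_k\tau_{k-1}$, where $\tau_{-1}=\tau_0$ and $C_k$ is independent of $\{\tau_i\}$. Given any positive numbers $\varepsilon_k$, we can therefore choose $\{\tau_i\}$ so that, for every $k$, the sums over the indices $i\ge k$ have $C^{k+2}$ norm at most $\varepsilon_k$. This gives the stated smoothness, smallness and vanishing.

Consider iteration $k$ at $(s_k,0)^T$, with radius $D_k$ and level vector $\alpha_ke_1$. Here

$$F_k=\begin{pmatrix}\tau_k\\ \psi(s_k)\end{pmatrix},\qquad J_k=\begin{pmatrix}\pi_k&1\\ \psi'(s_k)&\chi_k\end{pmatrix}.$$

If $\phi$ and $\chi$ were zero, (2.5) and (3.2) would give the unique trial steps $\Delta e_1$, with the ratios of the scalar run. The unique minimizer depends continuously on $(F_k,J_k)$. The terms with index below $k$ vanish near $[s_k,\infty)$. Hence, if $\varepsilon_k$ is small enough, each of the finitely many ratios stays on the same side of $\eta_1$ and of $\eta_2$. The required bound on $\varepsilon_k$ depends only on the scalar run. Thus $\Delta_k$ and $D_{k+1}$ are reproduced.

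At the accepted radius, put $M=F_k+w_kJ_ke_1$. The second component of $J_k^TM$ vanishes by the choice of $\chi_k$. The first is negative for small $\varepsilon_k$, by (3.2). So (2.5) shows that the accepted step is exactly $\Delta_ke_1$. If the run continues, then

$$\xi_k=\Delta_k(\tau_{k+1}-\tau_k)\ne0,\qquad \zeta_k=\Delta_k^2\pi_{k+1}=(1+\alpha_{k+1}\Delta_k)\xi_k .$$

Therefore $\hat a_{k+1}=\alpha_{k+1}e_1$, which satisfies (2.1). Induction completes the proof. □

For $0<\rho\le1/2$, let $\mathcal F_\rho$ be the set of $C^\infty$ maps $F:R^2\to R^2$ with bounded second derivatives and

$$\left\|J(x)-\begin{pmatrix}0&1\\1&0\end{pmatrix}\right\|\le\rho\quad\text{for all }x .$$

Each such map is a diffeomorphism of $R^2$ and satisfies Assumption 3.1. Its root is the only stationary point of $f$.

**Theorem 3.3.** *(i) Let Assumption 3.1 and (G) hold, and let the $a_k$ be any vectors satisfying (2.1). Then the algorithm stops or $g_k\to0$. The first index with $\|g_k\|\le\varepsilon$ is $O(\varepsilon^{-2})$ as $\varepsilon\to0$.*

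*(ii) Suppose (G) fails. For every $D_0>0$ and $\rho\in(0,1/2]$, there are $F\in\mathcal F_\rho$ and $x_0$ such that Algorithm 2.1 converges to a point where $g\ne0$.*

*Proof.* (i) Suppose $\|g_i\|\ge\varepsilon$ for $l\le i\le k$. By (3.1) and (2.3), each of these iterations decreases $f$ by at least $c'\varepsilon\min\{D_l,\varepsilon\}$, with a fixed $c'>0$. Taking $l=0$ gives the complexity bound. Since $l$ is arbitrary, an infinite run has $\liminf\|g_k\|=0$.

Suppose $\|g_k\|\ge2\varepsilon$ infinitely often. For such a $k$, let $l>k$ be the first index with $\|g_l\|<\varepsilon$. The decreases of $f$ tend to zero. So for large $k$, (2.3) gives

$$f(x_i)-f(x_{i+1})\ge\eta_1\varepsilon\|d_i\|/4\qquad(k\le i<l).$$

Summing shows that $\|x_l-x_k\|\to0$. This contradicts the uniform continuity of $g$ on $\Omega$.

(ii) We have $\beta\ge1-\eta_1$, and either $\gamma_1\gamma_2<1$ or $\gamma_1\beta\ge1-\eta_2$. Define

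$$b_0=\begin{cases}1-\eta_1,&\gamma_1\gamma_2<1,\\ \max\{1-\eta_1,\ (1-\eta_2)/\gamma_1\},&\gamma_1\gamma_2\ge1.\end{cases} \tag{3.4}$$

Then $b_0\le\beta$ and $1-b_0\le\eta_1<1-\gamma_1b_0$. In the second case we also have $1-\gamma_1b_0\le\eta_2$.

Take

$$\psi(s)=s-1-\frac{1-\cos Ks}{\epsilon_0K^2},$$

with $K$ so large that $|\psi'-1|\le\rho/2$. For small $s$ and $\Delta$, the inequality in (3.2) holds. Since $\psi(0)\psi''(0)=1/\epsilon_0$, Taylor expansion gives

$$Pred=\frac\Delta t(1+o(1)),\qquad Ared-t\,Pred=\frac{\Delta^2}2\left(\frac1t-1-\frac1{\epsilon_0}+o(1)\right)$$

as $(s,\Delta)\to0$, uniformly for $t\in[\epsilon_0,1]$. Consequently $t-C\Delta<\theta<t$ for small $s$ and $\Delta$.

Start at $s_0=0$ with a small radius $D_0$, and prescribe $\alpha_k=b_0/D_k$ for $k\ge1$. Iteration 0 gives $D_1=\gamma_2D_0$. While $s_k$ and $D_k$ remain small, each later iteration rejects trial 0 and accepts trial 1. In the second case of (3.4), it does not enlarge the radius. No ratio equals a threshold, and $D_{k+1}\le qD_k$, where

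$$q=\gamma_1\gamma_2\ \text{ if }\gamma_1\gamma_2<1,\qquad q=\gamma_1\ \text{ otherwise}. \tag{3.5}$$

The total distance travelled is at most $(1+\gamma_2/(1-q))D_0$. For small $D_0$, induction therefore gives an infinite strict run whose limit satisfies $\psi<0$. Lemma 3.2 supplies the required $F$.

Finally, replacing $F(x)$ by $\lambda F(x/\lambda)$ preserves $\mathcal F_\rho$ and multiplies the iterates and radii by $\lambda$. This gives every value of $D_0$. □

**Theorem 3.4.** *(i) Let (L) hold, and let the $a_k$ be any vectors satisfying (2.1). Suppose that $x_k$ converges to a regular root $x^*$, near which $J$ is Lipschitz continuous. Then $\|x_{k+1}-x^*\|=O(\|x_k-x^*\|^2)$.*

*(ii) Suppose (L) fails. Let $D_0>0$ and $\rho\in(0,1/2]$, and let $\{r_k\}$ be any positive sequence decreasing to zero. There are $F\in\mathcal F_\rho$ and $x_0$ such that Algorithm 2.1 converges to the root $x^*$ and, for all $k$,*

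$$\|x_k-x^*\|\ge r_k,\qquad \|a_k\|\le\|d_k\|/\Delta_k^2. \tag{3.6}$$

*Proof.* (i) For large $k$, every trial satisfies

$$\|d\|\le2\|w\|\le C\|J_kw\|\le C\|F_k\| .$$

Lipschitz continuity of $J$ then gives $|E|\le C'\|F_k\|\|J_kw\|^2$. Since $F_k\to0$, (2.4) shows that eventually trial 0 has $\theta\ge\epsilon_0$, and trial 1, if it occurs, has $\theta\ge1-\gamma_1\beta$.

Under (L), it follows that $D_{k+1}\ge D_k$ and $\Delta_k\ge\gamma_1D_k$ for large $k$. Thus $\Delta_k$ is bounded away from zero and $a_k$ is bounded. The Newton step $d_k^N=-J_k^{-1}F_k$ eventually belongs to the set $W$ in the proof of Lemma 2.1. Hence

$$d_k=\frac{d_k^N}{1+a_k^Td_k^N}=d_k^N+O(\|d_k^N\|^2).$$

The usual estimate for the Newton step proves the claim.

(ii) Now $b_0<\beta$ in (3.4). Choose $b\in(b_0,\beta)$ so close to $b_0$ that

$$1-b<\eta_1<1-\gamma_1b,\qquad 1-\gamma_1b\ne\eta_2 .$$

Put $q'=\gamma_1$ if $1-\gamma_1b<\eta_2$, and $q'=\gamma_1\gamma_2$ otherwise. By (3.4), $q'<1$. Choose also

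$$b'\in\big(1-\eta_2,\ \min\{\beta,1-\eta_1\}\big).$$

For $\psi(s)=s$, $s<0$ and small $\Delta/|s|$, the ratio is

$$\theta=t\,\frac{2-\Delta/|s|}{2-\Delta/(t|s|)} .$$

So there is $N$ such that, whenever $s_k\le-ND_k$, each of the following iterations is strict.

- The level $\alpha_k=0$ gives $\Delta_k=D_k$ and $D_{k+1}=\gamma_2D_k$.
- A *neutral* iteration, with $\alpha_k=b'/D_k$, gives $\Delta_k=D_{k+1}=D_k$.
- A *shrinking* iteration, with $\alpha_k=b/D_k$, gives $\Delta_k=\gamma_1D_k$ and $D_{k+1}=q'D_k$.

After iteration 0, prescribe blocks $i=0,1,\ldots$. Block $i$ starts with radius $D^{(i)}=\gamma_2D_0(q')^i$. It consists of

$$N_i=\left\lceil\frac N{q'}+\frac{r_i-r_{i+1}}{D^{(i)}}\right\rceil$$

neutral iterations followed by one shrinking iteration. The resulting radii $\Delta_k$ are summable. Define $s_k=-\sum_{l\ge k}\Delta_l$.

If iteration $k$ lies in block $i$, then $k\ge i+1$, and

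$$|s_k|\ge\sum_{l>i}N_lD^{(l)}\ge ND^{(i)}+r_{i+1}\ge ND_k+r_k .$$

Likewise $|s_0|\ge ND_0+r_0$. We have therefore defined a strict scalar run converging to zero.

Lemma 3.2 gives $F\in\mathcal F_\rho$ with $x^*=0$ and $\|x_k\|=|s_k|$. The second inequality in (3.6) follows from $\|d_k\|=\Delta_k$ and (2.1). □

**Remark.** The second inequality in (3.6) is the additional hypothesis of Lemma 3.8 and Theorem 3.9 in [13]. That hypothesis is thus unnecessary when (L) holds and insufficient when (L) fails.

The experiments in [13] use

$$\epsilon_0=0.2,\qquad \eta_2=0.75,\qquad \gamma_1=0.5,\qquad \gamma_2=2, \tag{3.7}$$

together with $\eta_1=0.001$. Under (3.7), condition (G) reduces to $\eta_1<0.2$, so their choice lies in the convergent range. Even for that choice, the method can need exponentially more iterations than the trust region Newton method.

**Corollary 3.5.** *Let $\epsilon_0<\eta_2$. Fix $D_0>0$, $\rho\in(0,1/2]$ and $\varepsilon\in(0,1)$. For every large $L$, there are $F\in\mathcal F_\rho$ and $x_0$ with $\|F(x_0)\|\le L+1$ such that Algorithm 2.1 needs at least $L/(\gamma_2D_0)-O(1)$ iterations to reach $\|F_k\|\le\varepsilon$. With $a_k\equiv0$, at most $\log_{\gamma_2}L+O(1)$ iterations are needed.*

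*Proof.* The neutral iterations in the preceding proof require only $\epsilon_0<\eta_2$. Take $\psi(s)=s$ and $s_0=-L$. After iteration 0, use neutral iterations as long as $|s_k|\ge\max\{1,N\gamma_2D_0\}$. Lemma 3.2 gives the lower bound, with $\sup\|F''\|$ as small as we wish.

For $a_k\equiv0$, the proof of Lemma 2.1 gives

$$\|d\|\le2(L+1),\qquad Pred\ge\|d\|^2/8,\qquad Ared=Pred-E .$$

Also $|E|\le C_L\sup\|F''\|\,\|d\|^2$. If $\sup\|F''\|$ is small enough, every first trial therefore has $\theta\ge\eta_2$. Once $D_k\ge2(L+1)$, the Newton step is taken. It leaves a residual of at most $2(L+1)^2\sup\|F''\|\le\varepsilon$. □

## 4 Failure on the Rosenbrock Test Function

The examples in Section 3 are built around a single orbit. We now give a sufficient condition for failure from an open set, involving only the first two derivatives of $F$ at one point.

Throughout this section, **$\gamma_1\gamma_2\le1$ and (L) fails**. Thus $\epsilon_0<\eta_1$, and $1-\gamma_1\beta<\eta_2$ if $\gamma_1\gamma_2=1$. Let $q$ be given by (3.5).

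For a $C^2$ map $F:R^n\to R^n$, at points where $g\ne0$, put

$$p=-\frac g{\|g\|},\qquad h=p^TJp,\qquad \kappa=p^TF''[p,p],\qquad S=\sum_if_i\nabla^2f_i .$$

Where also $\kappa\ne0$, put

$$\nu=-\frac{2\nabla h^Tp}{\kappa},\qquad \delta=\frac{2p^T(J+J^T)Sp}{\kappa\|g\|}.$$

We call $\bar x$ a *trap* if, at $\bar x$,

$$g\ne0,\qquad h=0,\qquad \kappa\ne0,\qquad 0<\nu<\frac{\epsilon_0(1-q)}8,\qquad 0<\delta<\epsilon_0. \tag{4.1}$$

Near the hypersurface $h=0$, the denominator $\xi_k$ in (2.2) becomes small. We show that the resulting level vectors cut the radius quickly enough to prevent the iterates from crossing this hypersurface.

**Theorem 4.1.** *Let $\bar x$ be a trap, and put $H(x)=2h(x)/\kappa(\bar x)$. There is a neighborhood $U$ of $\bar x$ such that Algorithm 2.1 converges to a point where $g\ne0$ whenever*

$$x_0\in U,\qquad 0<D_0\le\beta H(x_0).$$

*For every sufficiently small $D_0$, these starting points include a nonempty open set. Every map sufficiently close to $F$ in the $C^2$ norm on a neighborhood of $\bar x$ also has a trap.*

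*Proof.* Bars denote values at $\bar x$, and $\kappa,\nu,\delta$ are evaluated there. Let $\mathcal B$ be the closed ball of a small radius $\rho$ about $\bar x$, on which $g\ne0$. Put

$$U=\{x:\|x-\bar x\|+2|H(x)|/\nu<\rho\}.$$

Below, $o(1)$ denotes a quantity tending to zero with $\rho$, uniformly in $k$, $x_0$ and $D_0$. Write $H_k=H(x_k)$ and $P=I-pp^T$, and define

$$u_k=\frac{d_k}{\|d_k\|},\qquad z_k=\frac{P_{k+1}u_k}{\Delta_k},\qquad v=\frac{\bar P\bar S\bar p}{\|\bar g\|},\qquad \ell(z)=\frac2\kappa\,\bar p^T(\bar J+\bar J^T)z .$$

Since $h(\bar x)=0$, we have $\ell(\bar p)=0$, and hence $\ell(v)=\delta$. Put $Z=(\|v\|+1)/\epsilon_0$ and fix $\Lambda\in(1,\beta/(1-\eta_1))$.

For small $\rho$, we prove the following statements by induction on $k\ge0$.

(a) $\|d_k\|=\Delta_k$, $\ u_k^Tp_{k+1}>0$, $\ \|z_k\|\le Z$ and $0\le\ell(z_k)\le1$.

(b) $\frac12\nu\Delta_k\le H_k-H_{k+1}\le2\nu\Delta_k$.

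(c) $\Delta_k\le(1-\epsilon_0/2)H_{k+1}$ and $x_{k+1}\in\mathcal B$.

(d) $\hat a_{k+1}=u_k/R_k$, where $0<R_k\le\Lambda H_{k+1}$.

Assume that they hold for all smaller indices. Then $x_k\in\mathcal B$ and $D_k\le\gamma_2H_k=o(1)$. For $k\ge1$, we also have $a_k=\|a_k\|u_{k-1}$ and $u_{k-1}=\bar p+o(1)$. For $k=0$, all terms with index $-1$ below are absent, because $a_0=0$.

*The trials.* Consider a trial of radius $\Delta$, and put $c=\|a_k\|\Delta\le\beta$ and $u=d/\|d\|$. Since $\|w\|\le\Delta/\epsilon_0$, we have $g_k+J_k^TJ_kw=\bar g+o(1)$. Thus $\mu>0$ and $\|d\|=\Delta$ in (2.5), and

$$u-cu_{k-1}=-\mu^{-1}\big(g_k+(\Delta/t)J_k^TJ_ku\big). \tag{4.2}$$

The left side has norm at most 2, so $\mu^{-1}$ is bounded. Hence the unit vector $u$ is a positive multiple of $\bar p$ up to $o(1)$, which means that $u=\bar p+o(1)$.

The inner product of (4.2) with $u$ gives $\mu t=\|\bar g\|+o(1)$. Both $Ared$ and $t\,Pred$ equal $\Delta(\|\bar g\|+o(1))$. Therefore

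$$\theta=t+o(1)=1-c+o(1). \tag{4.3}$$

*Proof of (a) and (b).* Apply $P_k$ to (4.2) for the accepted trial. This gives

$$\frac{P_ku_k}{\Delta_k}=\lambda_kz_{k-1}-\frac{\bar P\bar J^T\bar J\bar p}{\|\bar g\|}+o(1),\qquad \lambda_k=\|a_k\|\Delta_{k-1}\in[0,\beta].$$

The field $p$ is $C^1$, with derivative $-P(J^TJ+S)/\|g\|$. Consequently

$$\frac{(P_{k+1}-P_k)u_k}{\Delta_k}=\frac{\bar P(\bar J^T\bar J+\bar S)\bar p}{\|\bar g\|}+o(1).$$

Adding the two identities yields

$$z_k=\lambda_kz_{k-1}+v+o(1).$$

Thus $\|z_k\|\le\beta Z+\|v\|+1=Z$, and $\ell(z_k)$ lies between $\delta+o(1)$ and $\beta+\delta+o(1)$. Since $0<\delta<\epsilon_0$ and $u_k=\bar p+o(1)$, statement (a) follows. Statement (b) follows from $\nabla H(\bar x)^T\bar p=-\nu$.

*Proof of (c).* Call iteration $i$ *scaled* if $i\ge1$ and $a_i\ne\hat a_i$. If $1\le i\le k$ and iteration $i$ is unscaled, its accepted trial has $c=\Delta_i/R_{i-1}$. By (4.3) and (d),

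$$\Delta_i\le(1-\eta_1+o(1))\Lambda H_i\le\beta H_i .$$

The bound $\Delta_0\le\beta H_0$ holds by hypothesis.

In a scaled iteration, trial 0 has $\theta=\epsilon_0+o(1)<\eta_1$. If $\gamma_1\gamma_2=1$, trial 1 has $\theta=1-\gamma_1\beta+o(1)<\eta_2$, so an enlargement requires at least two rejections. Every scaled iteration therefore satisfies

$$\Delta_i\le\gamma_1D_i,\qquad D_{i+1}\le qD_i .$$

Let $j\le k$ be the last unscaled iteration. For $1\le m\le k-j$,

$$\Delta_{j+m}\le\gamma_1q^{m-1}\gamma_2\Delta_j\le q^{m-1}\Delta_j .$$

Hence $\Delta_k\le\beta H_j$ and $\sum_{i=j}^k\Delta_i\le2H_j/(1-q)$. By (b) and (4.1),

$$H_{k+1}\ge\left(1-\frac{4\nu}{1-q}\right)H_j\ge(1-\epsilon_0/2)H_j .$$

Since $\beta\le(1-\epsilon_0/2)^2$, the inequality in (c) follows. In particular $H_{k+1}>0$, and summing (b) gives

$$\sum_{i=0}^k\Delta_i\le2H_0/\nu. \tag{4.4}$$

By the definition of $U$, we obtain $x_{k+1}\in\mathcal B$.

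*Proof of (d).* Taylor's formula gives

$$\zeta_k-\xi_k=\tfrac12\kappa\Delta_k^3(1+o(1)).$$

Write $u_k=(1+o(1))p_{k+1}+\Delta_kz_k$, where the first coefficient is the scalar $u_k^Tp_{k+1}$. Using (a) and $\Delta_k\le H_{k+1}$, we get

$$\zeta_k=\tfrac12\kappa\Delta_k^2\big(H_{k+1}+\ell(z_k)\Delta_k+o(1)H_{k+1}\big).$$

It follows that

$$R_k:=\frac{\xi_k\Delta_k}{\zeta_k-\xi_k}=H_{k+1}-(1-\ell(z_k))\Delta_k+o(1)H_{k+1}. \tag{4.5}$$

By (a) and (c), the quotient $R_k/H_{k+1}$ lies between $\epsilon_0/2+o(1)$ and $1+o(1)$. In particular $\xi_k\ne0$, and (2.2) gives (d). This completes the induction.

By (4.4), the iterates converge to a point of $\mathcal B$, where $g\ne0$. Since $\nu\ne0$, the function $H$ takes both signs in every neighborhood of $\bar x$. This gives the open set of starting points. It also shows that, after a small $C^2$ perturbation of $F$, the function $h$ has a zero near $\bar x$. The other conditions in (4.1) persist by continuity. □

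We apply the theorem to

$$F(s,y)=\big(\sigma(y-s^2),\ 1-s\big)^T. \tag{4.6}$$

This map satisfies Assumption 3.1 and has $\det J=\sigma$ everywhere. The only stationary point of $f$ is the root $(1,1)^T$. Rosenbrock's system is the case $\sigma=10$.

**Theorem 4.2.** *Let $\gamma_1\gamma_2\le1$, and suppose that (L) fails. The map (4.6) has a trap if $\sigma>2$ and*

$$\frac{8\sigma}{(\sigma-1)(\sigma-2)^2}\le\epsilon_0. \tag{4.7}$$

*Condition (4.7) holds for all large $\sigma$. For $\sigma=10$, it reads $\epsilon_0\ge5/36$.*

*Proof.* Parametrize points by $(s,m)$, where $s<1$, $N=1+2sm>0$ and

$$\sigma^2(y-s^2)=-\frac{m(1-s)}N. \tag{4.8}$$

These are local coordinates, since $\partial y/\partial m\ne0$. Put $T=(1-s)/N$, $p_1=(1+m^2)^{-1/2}$ and $\tau=2\sigma/(\sigma-1)$. Direct calculation gives

$$J=\begin{pmatrix}-2\sigma s&\sigma\\-1&0\end{pmatrix},\qquad g=-T\begin{pmatrix}1\\m\end{pmatrix},\qquad p=p_1\begin{pmatrix}1\\m\end{pmatrix},$$

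$$h=(\sigma-1)p_1^2(m-\tau s),\qquad \kappa=-2\sigma p_1^3,\qquad S=2Tm\,e_1e_1^T .$$

Thus $h=0$ on the curve $m=\tau s$, where $N=1+2\tau s^2$. On this curve $p^T(J+J^T)e_1=-2\sigma sp_1$, and so

$$\delta=4\tau s^2,\qquad \nu=2(m'/\tau-1).$$

Here $m'$ denotes the derivative of $m(s,y)$ in the direction $(1,m)^T$. Differentiating (4.8) in this direction gives

$$\sigma^2(m-2s)=\frac mN-\frac{(1-s)(m'-2m^2)}{N^2}.$$

On the curve, the left side equals $\sigma m$. Therefore

$$\frac{m'}\tau=2\tau s^2-\frac{s}{1-s}\,N(\sigma N-1).$$

This expression vanishes at $s=0$. At $s=-1/(\sigma-2)$, it exceeds one, because $-s/(1-s)=1/(\sigma-1)$ and $N>1$.

By continuity, $\nu$ takes every sufficiently small positive value at some $s\in(-1/(\sigma-2),0)$. At such a point,

$$0<\delta<\frac{4\tau}{(\sigma-2)^2}\le\epsilon_0$$

by (4.7). All the conditions in (4.1) can therefore be met. □

**Corollary 4.3.** *Take the parameters (3.7) and $\eta_1=0.25$. For every sufficiently small $D_0$, there is a nonempty open set of starting points from which Algorithm 2.1, applied to Rosenbrock's system, converges to a nonstationary point. The same holds for every sufficiently small $C^2$ perturbation of that system, and for either version of the scaling in Step 5.*

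*Proof.* Here $\gamma_1\gamma_2=1$, condition (L) fails, and $\epsilon_0>5/36$. So Theorems 4.1 and 4.2 apply. Take $x_0\in U$ with $H(x_0)>4D_0$. It remains to show that scaling never follows an enlargement.

By (4.3), a scaled iteration rejects the trial with $c=0.8$ and accepts the trial with $c=0.4$, without enlargement. An enlargement at iteration $k$ therefore requires an unscaled iteration with $c\le1/4+o(1)$. By (4.5), or by the choice of $x_0$ when $k=0$, this implies $\Delta_k\le(1/4+o(1))H_k$.

Since $\nu<1/80$, statement (b) and (4.5) give

$$R_k\ge(1+o(1))H_k-(1+2\nu)\Delta_k>2.5\,\Delta_k .$$

Hence $\|\hat a_{k+1}\|D_{k+1}=2\Delta_k/R_k<0.8=\beta$, and no scaling occurs. □

**Remark.** The restriction to small initial radii depends on the units of $x$. By the rescaling at the end of the proof of Theorem 3.3, Corollary 4.3 holds for any prescribed $D_0$ on a suitably rescaled Rosenbrock system.

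## References

[1] R.H. Byrd, M. Marazzi and J. Nocedal, On the convergence of Newton iterations to non-stationary points, *Math. Program.* 99 (2004) 127–148.

[2] R.G. Carter, On the global convergence of trust region algorithms using inexact gradient information, *SIAM J. Numer. Anal.* 28 (1991) 251–265.

[3] C. Cartis, N.I.M. Gould and Ph.L. Toint, Worst-case evaluation complexity and optimality of second-order methods for nonconvex smooth optimization, arXiv:1709.07180.

[4] A.R. Conn, N.I.M. Gould and Ph.L. Toint, *Trust-Region Methods*, SIAM, Philadelphia, 2000.

[5] W.C. Davidon, Conic approximations and collinear scalings for optimizers, *SIAM J. Numer. Anal.* 17 (1980) 268–281.

[6] S. Di and W. Sun, A trust region method for conic model to solve unconstrained optimization, *Optim. Methods Softw.* 6 (1996) 237–263.

[7] G. Leconte and D. Orban, Complexity of trust-region methods with unbounded Hessian approximations for smooth and nonsmooth optimization, arXiv:2312.15151.

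[8] Q. Ni, Optimality conditions for trust-region subproblems involving a conic model, *SIAM J. Optim.* 15 (2005) 826–837.

[9] M.J.D. Powell, A hybrid method for nonlinear equations, in *Numerical Methods for Nonlinear Algebraic Equations*, P. Rabinowitz (ed.), Gordon and Breach, London, 1970, pp. 87–114.

[10] M.J.D. Powell, On the global convergence of trust region algorithms for unconstrained minimization, *Math. Program.* 29 (1984) 297–303.

[11] J. Rieussec and F. Bastin, Structural conditions on trust-region radius updates. Part I: first-order convergence and complexity, arXiv:2606.30202.

[12] Y. Yuan, An example of non-convergence of trust region algorithms, in *Advances in Nonlinear Programming*, Y. Yuan (ed.), Kluwer, Dordrecht, 1998, pp. 205–215.

[13] M. Zeng and Q. Ni, A new trust region method for nonlinear equations involving fractional model, *Pac. J. Optim.* 15 (2019) 317–329.
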